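\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Attitude and Gyro Bias Estimation Under Bounded GPS Errors:\\ Exact Recovery and Its Sharp Speed Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the attitude and the constant gyro bias of an accelerated rigid body can be recovered exactly from persistently corrupted GPS velocity measurements and an otherwise exact inertial measurement unit (IMU) with a magnetometer. The angular rate has a known bound, and the bias, the speed and the GPS error are bounded by $B$, $V$ and $\nu\le V$. Let $G>0$ be the component of gravity orthogonal to the magnetic field. We characterize, through a scalar differential equation, a function $\kappa$ with $\kappa(0)=\pi$ and $\kappa(1)=1$. If $2BV<\kappa(\nu/V)G$, a finite-dimensional hybrid observer on $SO(3)$ converges for every such motion and GPS error, with no excitation condition and no bound on the acceleration. If $\nu>0$ and $2BV>\kappa(\nu/V)G$, no estimator does. Below the limit and for $\nu>0$, the best worst-case attitude error at time $t$ is asymptotic to $8\nu/(Gt)$, and the observer attains it up to an absolute factor. With a finite averaging horizon, the observer tolerates small IMU errors, and it converges exponentially when all measurements are exact.
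\end{abstract}

\section{Introduction}
Most small autonomous vehicles obtain their orientation from an IMU made of a gyroscope, an accelerometer and a magnetometer. Complementary filters \cite{Mahony2008} read the accelerometer as a measurement of gravity, which is incorrect during maneuvers. The usual remedy is to add the velocity delivered by a GPS receiver. Observers of this kind were proved to converge locally in \cite{Martin2008} and, for an unbiased gyro, semi-globally in \cite{Hua2010,Roberts2011}. Global results with gyro bias were given in \cite{Grip2012}, with estimates outside $SO(3)$, and by Berkane and Tayebi \cite{BT2017}, with a hybrid observer on $SO(3)$. Later work treats position measurements \cite{BT2021} and achieves almost global convergence without a magnetometer, for an unbiased gyro \cite{vanGoor2023}. See \cite{Berkane2026} for a recent account.

These convergence theorems assume an exact GPS signal and an observability condition on the motion. However, the reason for using an observer, instead of differentiating the velocity, is that the GPS signal is not exact. Its errors can be large, correlated with the motion, or chosen by an attacker. We ask how much of such an error must remain in the attitude estimate.

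We show that, up to a sharp limit, none of it has to. Suppose that the gyro bias, the speed and the GPS error are bounded by $B$, $V$ and $\nu\le V$, that the angular rate is bounded, and that the IMU has no error other than the bias. Then the attitude and the bias can be recovered asymptotically, along every motion and against every GPS error, if
\begin{equation}\label{limit}
2BV<\kappa(\nu/V)\,G.
\end{equation}
Here $G$ is the component of gravity orthogonal to the magnetic field and $\kappa$ is defined in Section~\ref{sec:limit}. If $\nu>0$ and the inequality is strictly reversed, recovery is impossible, even among smooth motions that satisfy the assumptions of \cite{BT2017} (Theorem~\ref{th1}). We do not decide the case of equality.

The positive result is obtained with a hybrid observer (Theorem~\ref{th2}). Under the assumptions of \cite{BT2017}, the same observer works with any finite speed bound and rejects all GPS errors below an explicit level. Finally, we compute the best asymptotic accuracy under \eqref{limit} (Theorem~\ref{th3}). To our knowledge, neither exact rejection of persistent GPS errors nor a sharp condition for it has been established before for this problem.

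\section{Background and Preliminaries}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $[x]_\times y=x\times y$. For $R_1,R_2\in SO(3)$, let $\dist(R_1,R_2)\in[0,\pi]$ be the rotation angle of $R_1R_2^\top$. This is a metric, and $\|R_1-R_2\|=2\sin(\dist(R_1,R_2)/2)$.

Let $ge_3$ be gravity and let the unit vector $r$ be the direction of the magnetic field. Both are known and constant in the inertial frame. Put
\[
G=g\|r\times e_3\|,\qquad \mathcal R(\psi)=e^{\psi[r]_\times}.
\]
We identify the plane $r^\perp$ isometrically with $\mathbb C$ so that $\mathcal R(\psi)$ acts as multiplication by $e^{i\psi}$ and the projection of $ge_3$ is the real number $-G$. An \emph{estimator} is any rule that assigns an attitude and a bias at time $t$ to the measurements on $[0,t]$.

\section{Problem Formulation}
The vehicle obeys
\begin{equation}\label{model}
\dot v=ge_3+Rb_a,\qquad \dot R=R[\omega]_\times,
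\end{equation}
where $R\in SO(3)$ is the attitude, $v$ the inertial velocity, $\omega$ the angular velocity and $b_a$ the body-frame apparent acceleration. The signals $\omega$ and $b_a$ are locally integrable. Write $r_a=Rb_a=\dot v-ge_3$ and $m=R^\top r$. The sensors provide
\begin{itemize}
\item the GPS velocity $v_y=v+n_v$;
\item the magnetometer reading $m_y=m+n_m$;
\item the accelerometer reading $a_y=b_a+n_a$;
\item the gyro reading $\omega_y=\omega+b_\omega+n_\omega$, where the bias $b_\omega$ is constant and unknown.
\end{itemize}

\begin{assumption}\label{as1}
The magnetic field is not vertical, that is, $G>0$.
\end{assumption}
\begin{assumption}\label{as2}
For known constants $V>0$ and $W\ge B>0$, one has $\|b_\omega\|\le B$, $\|v(t)\|\le V$ and $\|\omega(t)\|\le W$ for all $t\ge0$.
\end{assumption}
\begin{assumption}\label{as3}
The errors are measurable functions. For a known $\nu\in[0,V]$, one has $\bar\nu:=\sup_t\|n_v(t)\|\le\nu$. The norms of $n_m,n_a,n_\omega$ never exceed a number $\varepsilon\ge0$.
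\end{assumption}

Motions and errors satisfying these assumptions are called \emph{admissible}. The case $\nu=V$ includes the absence of GPS, since one may then set $v_y=0$. We want estimates $(\hat R,\hat b)$ that converge to $(R,b_\omega)$ in every admissible situation with $\varepsilon=0$, together with an error bound for small $\varepsilon>0$.

Two facts will be used repeatedly. If $D$ is a Lipschitz matrix function on an interval of length $L$, integration by parts over that interval gives
\begin{equation}\label{parts}
\Big\|\int D\dot v\,dt\Big\|\le V\big(2\sup\|D\|+L\sup\|\dot D\|\big).
\end{equation}
If $\dot{\hat R}=\hat R[\omega_y-\hat b]_\times$, then $E=\hat RR^\top$ and $\tilde b=b_\omega-\hat b$ satisfy
\begin{equation}\label{dE}
\dot E=E[w]_\times,\qquad w=R(\tilde b+n_\omega).
\end{equation}

\section{Discussion of Previous Works}
The observers of \cite{Roberts2011,BT2017} feed a complementary filter with the acceleration estimate $\hat Ra_y+k_v(v_y-\hat v)$. The analysis requires a large gain $k_v$, and this gain multiplies the GPS error. The assumptions of \cite{BT2017} are that $r_a$, $\omega$ and $b_\omega$ are bounded and that, for some $c,J>0$,
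\begin{equation}\label{excite}
\|r\times r_a(t)\|\ge c,\qquad\|\dot r_a(t)\|\le J,\qquad t\ge0.
\end{equation}
No speed bound is needed there. In \cite{vanGoor2023}, the velocity is bounded and $r_a$ is persistently exciting.

The following observation explains why retuning such observers cannot remove the GPS error. A vehicle at rest with $R=I$ has the same IMU readings as one with the constant attitude $\mathcal R(\phi)$ and an acceleration of norm at most $G\phi$. The GPS can report the second motion for a time $\nu/(G\phi)$ without exceeding its error bound. For small $\phi$, an observer that forgets its past at a fixed exponential rate has time to settle on the false attitude, and the attack can be repeated. We therefore use windows of growing length.

Several ingredients of our design are known. Averaging the accelerometer in a gyro-stabilized frame is used for in-flight alignment \cite{Wu2013} and in the filter of \cite{Laidig2023}. The linearity of the magnetometer kinematics in the bias is exploited in \cite{Martin2016}. Attitude resets appear in \cite{Grip2012b,BT2017}, and selection from a bank of models in \cite{Chong2015}. Bounding the error through pairs of signals with the same measurements is standard in set-membership estimation \cite{Milanese1991}. The main new step is the solution of the extremal problem in the next section.

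\section{A Sharp Limit for Exact Estimation}\label{sec:limit}
Let $\varepsilon=0$ and consider two motions with the same IMU readings. The matrix $R_2R_1^\top$ fixes $r$, so it equals $\mathcal R(\psi(t))$. By \eqref{dE}, $\dot\psi\,r=R_1(b_{\omega,1}-b_{\omega,2})$. Hence $\dot\psi$ is continuous and has constant modulus, which gives
\begin{equation}\label{pair}
\begin{gathered}
\psi=\psi_0+\Delta t,\qquad b_{\omega,1}-b_{\omega,2}=\Delta\,m,\\
\dot v_2=ge_3+\mathcal R(\psi)(\dot v_1-ge_3),
\end{gathered}
\end{equation}
with a constant $|\Delta|\le2B$. The question is whether $\psi$ can make a full turn while both speeds stay below $V$ and the velocities stay within $2\nu$ of each other.

We will reduce this to a problem about plane curves. For $\lambda>0$ and $q\in[0,1]$, let
\[
\mathcal D_q=\{p\in\mathbb C:\ |p|\le1,\ |\im p|\le q\},
\]
and consider absolutely continuous curves $p=p_1+ip_2$ with
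\begin{equation}\label{P}
p'(s)+2/\lambda\in e^{is}\,\mathbb R\quad\text{for almost all }s.
\end{equation}
On $[0,\pi/2]$, define $\zeta$ and $\Gamma$ by
\begin{align}
\zeta'&=\sqrt{1-\zeta^2}-\frac2\lambda\sin s,\qquad\zeta(0)=q,\label{ode}\\
\Gamma(s)&=\frac{\pi-2s}{\lambda}\sin s-q\cos s.
\end{align}
The square root, extended by zero for $\zeta>1$, is one-sided Lipschitz on $[a,\infty)$ for each $a>-1$. Thus, as long as $\zeta>-1$, the solution is unique forward in $s$, depends continuously on $(\lambda,q)$, obeys the comparison principle, and satisfies $\zeta\le1$. Since $\Gamma(s)>-1$ for $s>0$, it cannot reach $-1$ without first passing below $\Gamma$. Call $(\lambda,q)$ \emph{subcritical} if $\zeta(s)<\Gamma(s)$ for some $s\in(0,\pi/2]$, and set
\begin{equation}\label{kappa}
\kappa(q)=\sup\{\lambda>0:\ (\lambda,q)\text{ is subcritical}\}.
\end{equation}

\begin{lemma}\label{lem1}
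(i) The subcritical pairs are those with $\lambda<\kappa(q)$, and they form a relatively open set. The function $\kappa$ is nonincreasing, with $\kappa(0)=\pi$ and $\kappa(1)=1$.

(ii) If a solution of \eqref{P} stays in $\mathcal D_q$ on $[0,\pi]$, then $\lambda\ge\kappa(q)$.

(iii) If $q>0$ and $\lambda=\kappa(q)$, every neighborhood of $\mathcal D_q$ contains a smooth $\pi$-periodic solution of \eqref{P}.
\end{lemma}
\begin{proof}
Openness follows from continuous dependence. Increasing $\lambda$ or $q$ raises $\zeta$ and lowers $\Gamma$. This proves (i), except for the two values of $\kappa$.

For a curve $p$, put $\xi=-\im(e^{-is}p)=p_1\sin s-p_2\cos s$. Then \eqref{P} is equivalent to
\begin{equation}\label{xi}
\xi'=\re(e^{-is}p)-\frac2\lambda\sin s.
\end{equation}
For a solution, the function $f=(\xi-\Gamma)/\sin s$ on $(0,\pi/2]$ therefore satisfies
\begin{equation}\label{f}
f'=\frac{p_2-q}{\sin^2s},\qquad f(\pi/2)=p_1(\pi/2).
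\end{equation}

We prove (ii). The reflection $p(s)\mapsto-\overline{p(\pi-s)}$ preserves \eqref{P} and $\mathcal D_q$, so we may assume $p_1(\pi/2)\ge0$. By \eqref{f}, $f$ is nonincreasing and hence nonnegative, so $\xi\ge\Gamma$. Also $\xi(0)=-p_2(0)\le q$ and $\re(e^{-is}p)\le\sqrt{1-\xi^2}$. Comparison of \eqref{xi} with \eqref{ode} gives $\xi\le\zeta$. Thus $\zeta\ge\Gamma$, and the pair is not subcritical.

Applying (ii) to $p=1-2s/\pi$ and to $p=-ie^{2is}$ gives $\kappa(0)\le\pi$ and $\kappa(1)\le1$. If $q=0$ and $\lambda<\pi$, then $\zeta(0)=\Gamma(0)$ and $\zeta'(0)=1<\Gamma'(0)$, so $\kappa(0)=\pi$. If a pair is not subcritical, integration of $(\zeta\sin s)'\le1-(2/\lambda)\sin^2s$ gives $0\le\zeta(\pi/2)\le\frac\pi2(1-1/\lambda)$. Hence $\kappa(1)=1$.

We prove (iii). Here $\zeta\ge\Gamma$ on $[0,\pi/2]$. For $s>0$ one has $|\zeta|<1$, because $\zeta(s)=1$ would force $\zeta'(s)<0$ and thus $\zeta>1$ just before $s$. Let
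\[
p=e^{i\alpha},\qquad\alpha=s-\arcsin\zeta .
\]
Then $\alpha(0)=-\arcsin q$ and $\alpha'=2\sin s/(\lambda\sqrt{1-\zeta^2})>0$ for $s>0$. So $p$ is absolutely continuous, and it satisfies \eqref{xi} with $\xi=\zeta$.

The function $\zeta$ touches $\Gamma$ at some $s_1$, since otherwise a slightly smaller $\lambda$ would also fail to be subcritical. As $q>0$, we have $s_1>0$. If $s_1<\pi/2$, then $f'(s_1)=0$ and $p_2(s_1)=q$. If $s_1=\pi/2$, then $\zeta(s_1)=0$ and $p_2(s_1)=1$. In both cases there is a first $s_2\in(0,\pi/2]$ with $p_2(s_2)=q$. On $[0,s_2]$ one has $|\alpha|\le\arcsin q$.

On $[s_2,\pi/2]$, replace $p$ by $p(s_2)-2(s-s_2)/\lambda$. This solves \eqref{P}, and \eqref{f} gives $p_1(\pi/2)=f(s_2)\ge0$. This value is the minimum of $p_1$. After subtracting it from $p$, we have a solution in $\mathcal D_q$ with $p_1(\pi/2)=0$. Extend it to $[0,\pi]$ by the reflection above, and then $\pi$-periodically. The jumps at $s\in\pi\mathbb Z$ are real. Therefore $p'+2/\lambda=e^{is}\ell$ in the sense of distributions, with a real measure $\ell$.

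Let $\varphi$ be a smooth even probability density with small support. Put $c_\varphi=\int\varphi(s)\cos s\,ds$ and $\chi=e^{is}\varphi/c_\varphi$, so that $\int\chi=1$. The curve $\chi*p$ is smooth and $\pi$-periodic, and
\[
(\chi*p)'+2/\lambda=e^{is}(\varphi*\ell)/c_\varphi ,
\]
so it solves \eqref{P}. By convexity, $\varphi*p$ lies in $\mathcal D_q$. Since $\|\chi-\varphi\|_{L^1}\to0$ as the support shrinks, (iii) follows.
\end{proof}

Our first main result shows that \eqref{limit} cannot be improved.

\begin{theorem}\label{th1}
Let $G>0$, $0<\nu\le V$ and $2BV>\kappa(\nu/V)G$. There are two smooth periodic admissible motions, with admissible GPS errors and $\varepsilon=0$, that produce identical measurements. Their biases differ by $2B$, and their attitudes differ by a half turn at arbitrarily large times. Both satisfy \eqref{excite} for some $c,J>0$. In particular, no estimator of the attitude or of the bias converges along both.
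\end{theorem}
\begin{proof}
Let $q=\nu/V$, $\lambda=\kappa(q)$ and $U=\lambda G/(2B)<V$. By Lemma~\ref{lem1}(iii), there is a smooth periodic $p$ with $p'+2/\lambda=e^{is}\ell(s)$, $\ell$ real, such that $U|p|<V$ and $U|p_2|<\nu$. Define velocities in $r^\perp$ by $v_+(t)=Up(Bt)$ and $v_-=\overline{v_+}$, and let
\[
R_\pm=\mathcal R(\pm Bt),\qquad b_{\omega,\pm}=\mp Br.
\]
Both motions have $m_y=r$ and $\omega_y=0$. Since
\[
\dot v_\pm+G=e^{\pm iBt}\,UB\ell(Bt),
\]
they have the same $b_a$, with component $UB\ell(Bt)$ in $r^\perp$ and $-g\,r^\top e_3$ along $r$. The signal $v_y=(v_++v_-)/2$ is strictly within $\nu$ of both velocities.

To obtain \eqref{excite}, add $Le^{iNBt}$ to the planar component of $b_a$, with $L>UB\max|\ell|$ and an integer $N\ge2$. That component then never vanishes. The velocities change by the periodic terms $Le^{i(N\pm1)Bt}/(i(N\pm1)B)$, so the strict bounds persist for large $N$.
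\end{proof}

In the other direction, we use either of two conditions:
\begin{itemize}
\item[C1.] Inequality \eqref{limit} holds.
\item[C2.] The motion satisfies \eqref{excite} with known $c,J$, and $\nu<\frac c8\min\{c/J,\pi/B\}$.
\end{itemize}
By the \emph{data} we mean $g,G,B,V,W,\nu$ and, under C2, $c,J$.

\begin{lemma}\label{lem2}
Under C1 or C2, there is $\delta>0$, depending only on the data, with the following property. Let $v$ be the velocity of an admissible motion, and let $\dot v_*=ge_3+\mathcal R(\psi)r_a$ with $\psi=\psi_0+\Delta t$ and $0<|\Delta|\le2B$. Then the bounds
\begin{equation}\label{slack}
\|v_*\|\le V+\delta,\qquad\|v_*-v\|\le2(\nu+\delta)
\end{equation}
cannot both hold throughout an interval of length $4\pi/|\Delta|$.
\end{lemma}
\begin{proof}
Suppose that they do. Let $u,u_*,z$ be the projections of $v,v_*,r_a$ on $r^\perp$, so that $\dot u+G=z$ and $\dot u_*+G=e^{i\psi}z$. After conjugation and a shift of $\psi$ by a multiple of $2\pi$, we may assume that $\Delta>0$ and that $s=\psi/2$ covers $[0,\pi]$.

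Under C1, put $V'=V+\delta$, $q=(\nu+\delta)/V'$ and $\lambda=\Delta V'/G$. By Lemma~\ref{lem1}(i), we can fix $\delta$ so that $2BV'/G<\kappa(q)$. The curve $p=(\bar u+u_*)/(2V')$ stays in $\mathcal D_q$. Moreover,
\[
\frac d{dt}(\bar u+u_*)+2G=\bar z+e^{2is}z=2e^{is}\re(e^{is}z),
\]
so $p$, as a function of $s$, solves \eqref{P}. Since $\lambda<\kappa(q)$, this contradicts Lemma~\ref{lem1}(ii).

Under C2, let $a=\frac12\min\{c/J,\pi/B\}$ and fix $\delta$ with $4(\nu+\delta)<ca$. Place the time origin where $\psi=\pi$, and note that $\Delta a\le\pi$. The increment of $u-u_*$ over $[-a,a]$ is $\int_{-a}^a(1+e^{i\Delta t})z\,dt$. Its modulus is at least
\[
|z(0)|\big(2a+2\sin(\Delta a)/\Delta\big)-2Ja^2\ge ca .
\]
This contradicts \eqref{slack}.
\end{proof}

\section{A Hybrid Attitude and Gyro-Bias Observer That Rejects GPS Errors}
The observer integrates the model without correction terms and acts only through resets. Its parameters are a time $t_0$, a mesh $\eta\in(0,1]$, the slot length $h=1/(20W)$, a multiple $T_0\ge1$ of $h$, and a horizon $\bar T\in\{T_0,2T_0,4T_0,\dots\}\cup\{\infty\}$.

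\emph{Initial selection.} Take a finite subset of
\[
\{\|v\|\le V\}\times SO(3)\times\{\|b\|\le B\}
\]
that approximates every point of this set within $\eta$ in each component. From each of its points, indexed by $\iota$, integrate
\[
\dot v^\iota=ge_3+R^\iota a_y,\quad\dot R^\iota=R^\iota[\omega_y-b^\iota]_\times,\quad\dot b^\iota=0.
\]
Record the supremum $\Phi^\iota$ over $[0,t_0]$ of
\[
\max\big\{\|R^\iota m_y-r\|,\ \|v^\iota\|-V,\ \|v^\iota-v_y\|-\nu\big\}.
\]
At time $t_0$, set $(\hat R,\hat b)=(R^\iota,b^\iota)$ for an index minimizing $\Phi^\iota$. The bank is not used again.

\emph{Flows.} Let $t_{k+1}=t_k+2T_k$ and $T_{k+1}=\min\{2T_k,\bar T\}$. On the window $[t_k,t_{k+1})$,
\begin{equation}\label{flow}
\dot{\hat R}=\hat R[\omega_y-\hat b]_\times,\qquad\dot{\hat b}=0.
\end{equation}
Write $T=T_k$. For $j=1,2$, let $\langle\cdot\rangle_j$ and $\Delta_j$ denote the mean and the increment over the $j$th half of the window. Compute
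\begin{align*}
M_j&=\langle\hat Rm_y\rangle_j,\qquad S_j=M_j\times\langle\hat Ra_y\rangle_j/G,\\
N_j&=r\times(\Delta_jv_y/T-ge_3)/G,\\
\theta&=\det(M_1,S_1,S_2)-\det(r,N_1,N_2),\\
\bar m&=\frac1{T^2}\int_{t_k}^{t_{k+1}}\big(T-|t-t_k-T|\big)\,m_y\,dt.
\end{align*}
Divide the window into slots of length $h$. On the $l$th slot $[a,a+h]$, let $\mu_l$ be the mean of $m_y$, and define $y_l$ by
\[
hy_l=m_y(a+h)-m_y(a)+\int_a^{a+h}(\omega_y-\hat b)\times m_y\,dt.
\]
Keep only $(\mu_1,y_1)$ and a pair $(\mu_*,y_*)$ that maximizes $\|\mu_1\times\mu_l\|$. A fixed number of integrators and registers suffices for these operations.

\emph{Jumps.} At $t_{k+1}$, set $\hat b^+=\hat b+\beta$, where $\beta\in\mathbb R^3$ minimizes
\begin{equation}\label{jumpb}
|\bar m^\top\beta-\theta/T|^2+\|\beta\times\mu_1-y_1\|^2+\|\beta\times\mu_*-y_*\|^2.
\end{equation}
Let $\hat R^+$ be a minimizer over $X\in SO(3)$ of Wahba's cost \cite{Wahba1965}
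\begin{equation}\label{jumpR}
\|Xm_y-r\|^2+\|X\hat R^\top S_2-N_2\|^2 .
\end{equation}
Our second main result bounds the error of this observer.

\begin{theorem}\label{th2}
Let Assumptions~\ref{as1}--\ref{as3} hold, together with C1 or C2. There are an absolute constant $C$ and positive numbers $T_0,t_0,\eta,\varepsilon_0,K$, depending only on the data, with the following property. For every horizon $\bar T$, every $\varepsilon\le\varepsilon_0/\bar T$ and all $t\ge2t_0$,
\begin{multline}\label{bound}
\dist(\hat R(t),R(t))+\tau\|\hat b(t)-b_\omega\|\\
\le\frac{C\bar\nu}{G\tau}+K\Big(\frac{e^{-t/(4\bar T)}}{\tau^2}+\varepsilon\tau\Big),
\end{multline}
where $\tau=\min\{t,\bar T\}$ and $1/\infty=0$.
\end{theorem}

We comment on the statement before proving it. For $\bar T=\infty$ and $\varepsilon=0$, the attitude and bias errors are at most of order $1/t$ and $1/t^2$, uniformly over the motions and the GPS errors. For finite $\bar T$, the transient decays exponentially and the gain from the GPS error is at most $C/(G\bar T)$, which can be made arbitrarily small. The true initial attitude is arbitrary, but the observer must be started as described. We make no claim for other initial values of its internal states.

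\begin{proof}
In this proof, $O(X)$ is a quantity whose norm is at most an absolute constant times $X$. The letter $K$ denotes constants that depend only on the data, and never on $\eta$, $\varepsilon$ or $\bar T$. We impose finitely many smallness conditions on $\varepsilon_0$, the first being $\varepsilon_0\le1/40$. Note that $\varepsilon\le\varepsilon T_k\le\varepsilon_0$.

\emph{Step 1: the cost \eqref{jumpb} is well conditioned along every motion.} We claim that, for every unit vector $z$,
\begin{equation}\label{cond}
\max\{|\bar m^\top z|,\ \|z\times\mu_1\|,\ \|z\times\mu_*\|\}\ge0.1.
\end{equation}
On the $l$th slot, $\|\mu_l-m(t)\|\le hW/2+\varepsilon\le0.05$. Suppose that the last two terms in \eqref{cond} are below $0.1$. Then $\mu_1=az+z'$ with $z'\perp z$, $\|z'\|<0.1$ and $0.9\le|a|\le1.05$. The identity
\[
\mu_1\times\mu_l=a\,z\times\mu_l+z'\times\mu_l
\]
first gives $\|\mu_1\times\mu_*\|\le0.21$. By the choice of $\mu_*$, it then gives $\|z\times\mu_l\|\le0.35$ for all $l$. Hence $\|z\times m(t)\|\le0.4$ on the whole window. The continuous function $z^\top m$ thus has modulus at least $0.9$ and a constant sign. So $|\bar m^\top z|\ge0.9-\varepsilon$, which proves \eqref{cond}.

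\emph{Step 2: one window.} Put
\[
\gamma=g/G\ge1,\quad\sigma=V/(GT),\quad x=(\|\tilde b\|+\varepsilon)T,
\]
and $\varepsilon'=(\gamma+1/G)\varepsilon$. Take $\varepsilon_0$ so small that $\varepsilon'\le1$, and suppose that $\gamma x\le1$ and $\sigma\le1/8$. The jumps are unchanged if $\hat R$ is multiplied on the left by a constant rotation during the window. To analyze them, we may therefore assume $E(t_k)=I$.

Let $\Theta(t)=\int_{t_k}^tw$ and $\Theta_j=\langle\Theta\rangle_j$. By \eqref{dE}, $\|\dot E\|\le x/T$, $\|\Theta\|\le2x$ and $E=I+[\Theta]_\times+O(x^2)$. Let
\[
A_j=\frac{\langle r_a\rangle_j}G=-\gamma e_3+O(\sigma),\qquad\rho=\gamma x^2+\sigma x+\varepsilon'.
\]
By \eqref{parts}, $\langle(E-I)\dot v\rangle_j/G=O(\sigma x)$. Since $\hat Rm=Er$ and $\hat Rb_a=Er_a$, we obtain
\begin{align*}
M_j&=r+\Theta_j\times r+O(x^2+\varepsilon),\\
\langle\hat Ra_y\rangle_j/G&=A_j+\Theta_j\times A_j+O(\rho).
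\end{align*}
Put $P_j=r\times A_j$. Then $\|P_j-n\|\le2\sigma$, where $n=-\gamma\,r\times e_3$ is a unit vector orthogonal to $r$. The Jacobi identity and the definition of $N_j$ give
\begin{equation}\label{SN}
S_j=P_j+\Theta_j\times P_j+O(\rho),\quad\|N_j-P_j\|\le\frac{2\bar\nu}{GT}.
\end{equation}
Since $\det(I+[\Theta_1]_\times)=1+\|\Theta_1\|^2$, it follows that
\[
\theta=\det\big(r,P_1,(\Theta_2-\Theta_1)\times P_2\big)+O\Big(\rho+\frac{\bar\nu}{GT}\Big).
\]
Replacing $P_1$ and $P_2$ by $n$ changes this determinant by $O(\sigma x)$ and turns it into
\begin{align*}
r^\top(\Theta_2-\Theta_1)&=\frac1T\int_{t_k}^{t_{k+1}}\big(T-|t-t_k-T|\big)\,r^\top w\,dt\\
&=T\bar m^\top\tilde b+O(\varepsilon T).
\end{align*}
Next, $\dot m=-\omega\times m$ gives
\[
\|y_l-\tilde b\times\mu_l\|\le(2/h+W+2)\varepsilon .
\]
We have now bounded all residuals of \eqref{jumpb} at $\beta=\tilde b$. By \eqref{cond}, the minimizer differs from $\tilde b$ by at most ten times the norm of the residual vector. Writing $x_k,\sigma_k$ for the values on window $k$ and using $T_{k+1}\le2T_k$, we get
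\begin{equation}\label{rec}
x_{k+1}\le C_1(\gamma x_k+\sigma_k)x_k+\frac{C_1\bar\nu}{GT_k}+K_1\varepsilon T_k,
\end{equation}
where $C_1\ge1$ is absolute and $K_1\ge1$ depends on the data.

For the attitude, let $d_k=x_k+\bar\nu/(GT_k)+\varepsilon'$. By \eqref{SN}, both residuals of \eqref{jumpR} are $O(d_k)$ at $X=R(t_{k+1})$, and hence also at the minimizer. Thus the rotation $\hat R^+R^\top$ moves $r$ and $N_2$ by $O(d_k)$. These vectors are orthogonal and $\|N_2-n\|\le4\sigma\le1/2$, so
\begin{equation}\label{att}
\dist(\hat R^+,R(t_{k+1}))=O(d_k).
\end{equation}

\emph{Step 3: the initial selection.} Fix $x_*=1/(8C_1\gamma)$, and choose $T_0$ with $\sigma_0\le x_*/(4C_1)$. Put
\[
\beta_*=\frac{x_*}{2T_0},\qquad t_0=\frac{4\pi}{\beta_*}.
\]
We show that the selected bias satisfies $\|\tilde b\|\le\beta_*$ if $\eta$ is small and $\varepsilon_0\le\eta$.

Consider a member of the bank that starts within $\eta$ of $(v(0),R(0),b_\omega)$. By \eqref{dE}, $D=R^\iota R^\top-I$ and $\dot D$ are bounded by $K\eta$ on $[0,t_0]$. As $\dot v^\iota-\dot v=Dr_a+R^\iota n_a$, inequality \eqref{parts} gives $\|v^\iota-v\|\le K\eta$. This member has cost at most $K\eta$, and therefore so does the selected one.

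From now on $\iota$ is the selected index, $E=R^\iota R^\top$ and $\tilde b=b_\omega-b^\iota$. Thus $\|\tilde b\|\le2B$, and $\|Er-r\|\le K\eta$ on $[0,t_0]$. The function $F=E(R\tilde b\times r)$ is $K$-Lipschitz and differs from $\frac d{dt}(Er)$ by at most $\eta$. Averaging over subintervals of length $\sqrt\eta$ gives
\[
\|R(t)\tilde b\times r\|=\|F(t)\|\le K\sqrt\eta,\qquad t\in[0,t_0].
\]
Suppose that $\|\tilde b\|>\beta_*$. For small $\eta$, the continuous function $r^\top R\tilde b$ never vanishes. Let $\Delta=\pm\|\tilde b\|$ have its sign. Then $\|w-\Delta r\|\le K\sqrt\eta$.

Composing $E(0)$ with the smallest rotation that takes $E(0)r$ to $r$ shows that $\|E(0)-\mathcal R(\psi_0)\|\le K\eta$ for some $\psi_0$. Let $E_*=\mathcal R(\psi_0+\Delta t)$. From $\frac d{dt}(EE_*^\top)=E[w-\Delta r]_\times E_*^\top$, we obtain
\[
\|E-E_*\|+\|\dot E-\dot E_*\|\le K\sqrt\eta\quad\text{on }[0,t_0].
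\]
Define $v_*$ by $\dot v_*=ge_3+E_*r_a$ and $v_*(0)=v^\iota(0)$. By \eqref{parts}, $\|v_*-v^\iota\|\le K\sqrt\eta$. The bound on $\Phi^\iota$ then yields
\[
\|v_*\|\le V+K\sqrt\eta,\qquad\|v_*-v\|\le2\nu+K\sqrt\eta
\]
on $[0,t_0]$. Since $t_0>4\pi/|\Delta|$, this contradicts Lemma~\ref{lem2} once $K\sqrt\eta\le\delta$. Fix such an $\eta$.

\emph{Step 4: convergence.} Require $K_1\varepsilon_0\le x_*/2$. Step 3 gives $x_0\le x_*$. If $x_k\le x_*$, then Step 2 applies, $C_1(\gamma x_k+\sigma_k)\le1/4$, and \eqref{rec} with $\bar\nu\le V$ gives $x_{k+1}\le x_*$. So \eqref{rec} and \eqref{att} hold for all $k$. Iterating, and using $2^{j-k}T_k\le T_j\le T_k$ for $j\le k$, we find
\begin{equation}\label{xk}
x_k\le4^{-k}+\frac{4C_1\bar\nu}{GT_k}+2K_1\varepsilon T_k .
\end{equation}

Let $t\ge2t_0$ lie in $[t_k,t_{k+1})$. Then $k\ge1$, because $t_0\ge2T_0$, and $T_k\le\tau$. If $T_k<\bar T$, then $t\le2(t-t_0)\le8T_k\le4\bar T$ and $4^{-k}=(T_0/T_k)^2$. If $T_k=\bar T=2^jT_0$, then $k-j\ge t/(4\bar T)-2$. In both cases,
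\[
T_k\ge\tau/8,\qquad4^{-k}=O\big((T_0/\tau)^2e^{-t/(4\bar T)}\big).
\]
By \eqref{dE} and \eqref{att}, the attitude error at time $t$ is at most $O(d_{k-1})+2x_k$. Also $\tau\|\tilde b\|\le8x_k$. Applying \eqref{xk} at $k-1$ and $k$ gives \eqref{bound}.
\end{proof}

\section{Optimal Accuracy}
For $\varepsilon=0$, let $\mathcal E_R(t)$ and $\mathcal E_b(t)$ be the infima, over all estimators, of the worst attitude error and of the worst bias error at time $t$ over the admissible motions and GPS errors.

\begin{theorem}\label{th3}
Let $\nu>0$ and let \eqref{limit} hold. As $t\to\infty$,
\[
\mathcal E_R(t)=(8+o(1))\frac\nu{Gt},\qquad\mathcal E_b(t)=(16+o(1))\frac\nu{Gt^2}.
\]
For small $\varepsilon>0$ and $t\ge\sqrt{2\nu/(G\varepsilon)}$, every estimator has a worst-case attitude error of at least $\sqrt{\nu\varepsilon/(2G)}$.
\end{theorem}

Thus the observer with $\bar T=\infty$ is asymptotically optimal up to an absolute factor. With $\bar T$ of order $\varepsilon^{-1/2}$, its ultimate attitude error has the optimal order $\sqrt\varepsilon$.

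\begin{proof}
Here implied constants may depend on the data. Two admissible motions with the same measurements on $[0,t]$ satisfy \eqref{pair}. Theorem~\ref{th2} places the same estimate close to both. Hence $\Delta=O(t^{-2})$ and, for a suitable branch, $\psi=O(t^{-1})$ on $[0,t]$. By \eqref{parts}, the projection of $v_2(s)-v_1(s)$ on $r^\perp$ equals a constant plus $iG\int_0^s\psi+O(t^{-1})$. Taking imaginary parts gives a polynomial $P$ of degree at most two with $P'=G\psi$ and $|P|\le2\nu+O(t^{-1})$ on $[0,t]$. The identities
\begin{align*}
tP'(t)&=P(0)-4P(t/2)+3P(t),\\
t^2P''&=4P(0)-8P(t/2)+4P(t)
\end{align*}
give $|\psi(t)|\le(16+o(1))\nu/(Gt)$ and $|\Delta|\le(32+o(1))\nu/(Gt^2)$. By \eqref{pair}, the attitudes compatible with the measurements lie in an arc of the first length, and the biases lie in a segment of the second length. The midpoints achieve the upper bounds.

For the lower bounds, fix $a\in(0,1)$. On $[0,t]$, let
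\begin{gather*}
\phi(s)=\frac{8a\nu}{Gt}\Big(\frac{2s}t-1\Big),\qquad R_\pm=\mathcal R(\pm\phi),\\
b_{\omega,\pm}=\mp\dot\phi\,r,\qquad v_\pm(s)=\pm i\Big(a\nu+G\int_0^s\tan\phi\Big).
\end{gather*}
Then $\dot v_\pm+G=e^{\pm i\phi}G/\cos\phi$, so the IMU readings agree. Moreover, $|v_\pm|\le a\nu+O(t^{-2})$. For large $t$, both motions, continued at constant velocity, are admissible with $v_y=0$. Any estimator errs by at least $\phi(t)$ in attitude on one of them, and by at least $\dot\phi$ in bias on one of them. Let $a\to1$.

Finally, let $L=\sqrt{2\nu/(G\varepsilon)}$ and $\phi(s)=\varepsilon\max\{s-t+L,0\}$. Compare rest at $R=I$ with the motion $R=\mathcal R(\phi)$, $b_a=-ge_3$, $v(0)=0$, $n_\omega=-\dot\phi\,r$, both with zero bias. The latter has $\|v\|\le G\varepsilon L^2/2=\nu$ on $[0,t]$. With $v_y=0$ the measurements agree, while the attitudes at time $t$ differ by $\varepsilon L=\sqrt{2\nu\varepsilon/G}$.
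\end{proof}

\section{Numerical Illustration}
We evaluate the limit for the magnetic field and the bias used in the simulation of \cite{BT2017}. These give $G\approx3.10\,\mathrm{m/s^2}$ and $B\approx0.151\,\mathrm{rad/s}$, so $G/(2B)\approx10.26\,\mathrm{m/s}$. At $\lambda=\kappa(q)$ one has $\Gamma\le\zeta\le q+s-\frac2\lambda(1-\cos s)$. Hence, for every $s\in(0,\pi/2]$,
\[
\kappa(q)\ge\frac{(\pi-2s)\sin s+2(1-\cos s)}{s+q(1+\cos s)}.
\]
The choices $s=0.55$ and $s=0.22$ give $\kappa(0.1)>1.85$ and $\kappa(0.01)>2.65$.

For $\varepsilon=0$, exact recovery along all admissible motions is therefore possible without GPS for $V=10\,\mathrm{m/s}$, which covers the trajectory simulated in \cite{BT2017}. It is possible with $\nu=1.8\,\mathrm{m/s}$ for $V=18\,\mathrm{m/s}$, and with $\nu=0.27\,\mathrm{m/s}$ for $V=27\,\mathrm{m/s}$. For $V=33\,\mathrm{m/s}$ it is impossible for every $\nu>0$, and a restriction on the motion such as C2 is needed.

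\section{Conclusion}
For bounded speed and angular rate, and an IMU whose only error is a constant gyro bias, the curve $2BV=\kappa(\nu/V)G$ separates the region where bounded GPS errors can be rejected exactly from the region where no estimator converges along all motions. Below the curve, a hybrid observer on $SO(3)$ attains the optimal asymptotic accuracy up to an absolute factor, without any excitation condition. The behavior on the curve itself is left open. The bank used for the initial selection can be very large, and its size and the other constants were not optimized. A cheaper initialization that reaches the same limit would be of practical interest.

\end{document}
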